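# Log barrier methods find KKT points for almost every right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hinder and Ye showed that a log barrier method finds an approximate Fritz John point under nonconvex constraints by solving $O(\epsilon^{-7/4})$ trust-region subproblems. Such a point can be far from satisfying the KKT conditions, and this is usually ruled out by assuming a constraint qualification. We show that for almost every right-hand side no constraint qualification is needed. We give a barrier method that, outside a set of right-hand-side shifts of measure $\gamma$, returns a strictly feasible, unscaled $\epsilon$-KKT point after $O(\gamma^{-3/4}\epsilon^{-7/4})$ trust-region subproblems. With Lipschitz $p$th derivatives it needs $O(\gamma^{-1/p}\epsilon^{-(p+1)/p})$ evaluations, which is optimal in both $\gamma$ and $\epsilon$. The exceptional set cannot be removed efficiently: finding an $\epsilon$-KKT point of a quadratically constrained program is CLS-hard even when $\epsilon$ is inverse polynomial. Finally, the square root of the multiplier norm in Hinder and Ye's termination test is the smallest power attainable in polynomial time, unless CLS = FP.

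## 1 Introduction

We consider the problems
$$
\text{minimize } f(x)\quad\text{such that}\quad a(x)+t\mathbf 1\ge 0, \tag{$P_t$}
$$
where $f:\mathbb R^n\to\mathbb R$ and $a:\mathbb R^n\to\mathbb R^m$ are smooth and possibly nonconvex. The scalar $t$ shifts the right-hand side. Let $\mathcal L(x,y)=f(x)-y^Ta(x)$. An **$\epsilon$-KKT point** of $(P_t)$ is a pair $(x,y)$ with
$$
a(x)+t\mathbf 1\ge0,\qquad y\ge0,\qquad y_i(a_i(x)+t)\le\epsilon\ \ \forall i,\qquad \|\nabla_x\mathcal L(x,y)\|\le\epsilon. \tag{1}
$$

Hinder and Ye [13] proved the first polynomial iteration bound for an interior point method (IPM) with nonlinear constraints. Instead of (1), their method guarantees
$$
a(x)+t\mathbf 1>0,\qquad \tfrac12\mu\le y_i(a_i(x)+t)\le2\mu\ \ \forall i,\qquad \|\nabla_x\mathcal L(x,y)\|\le\tau(1+\|y\|_1)^{\theta}, \tag{2}
$$
with $\theta=1/2$, where $\mu$ is the barrier parameter and $\tau$ is a tolerance. This gives an approximate Fritz John point. If $y$ is large, however, (2) says nothing about $f$. To obtain a KKT point in the limit, they assume the Mangasarian–Fromovitz constraint qualification (MFCQ).

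One might hope that a generic right-hand side removes the difficulty. In high dimension it does not.

**Example 1.** Let $m=1$ and $a(x)=-\sum_{i=1}^n2^{-i}\sin^2x_i$. The Lipschitz constants of its first two derivatives do not depend on $n$. On $\{0,\pi/2\}^n$ its gradient vanishes, and its values are the multiples of $2^{-n}$ in $(-1,0]$. So for *every* $t\in(0,1]$, one of these points has slack in $(0,2^{-n}]$. With $y=\mu/(a(x)+t)$, that point satisfies (2) for $\theta=1/2$ whenever $\|\nabla f(x)\|\le\tau2^{n/2}\sqrt\mu$.

Thus spurious points can be present for every right-hand side. We show that an algorithm can avoid them for almost every right-hand side, and that this is essentially the most one can ask.

1. Our IPM achieves (2) for every $t$, within the iteration bound of [13]. In addition, its multipliers satisfy
$$\int\|y(t)\|_1\,dt\le3\Delta,$$
where $\Delta$ is the initial barrier gap (Theorem 1). It therefore finds $\epsilon$-KKT points for all $t$ outside a set of any prescribed measure (Corollary 1).
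2. With a higher-order step, its evaluation complexity is optimal (Theorem 2).
3. Achieving (1) for every $t$ is CLS-hard, even for well-scaled quadratic data and inverse polynomial $\epsilon$. Achieving (2) with any $\theta<1/2$ is also CLS-hard (Theorem 3).

The method first tightens the constraints until the starting point is barely feasible, and then relaxes them gradually. Each relaxation lowers the barrier function at a rate proportional to $\|y\|_1$, so the multipliers cannot be large for long. Crucially, the target $t$ influences only the time at which the method stops. Every target therefore draws on the same budget $\Delta$.

**Outline.** The rest of this section fixes assumptions and discusses earlier work. Section 2 states the algorithm and Section 3 analyzes two steps it can use. Section 4 proves the iteration bounds, Section 5 gives the lower bounds, and Section 6 compares with known bounds. The hardness reductions are in Appendix A.

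### 1.1 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\nabla a$ for the Jacobian. Measure means Lebesgue measure. For fixed $\mu>0$, let
$$
X_t=\{x:a(x)+t\mathbf 1>0\},\qquad \psi_t(x)=f(x)-\mu\sum_{i=1}^m\log(a_i(x)+t).
$$

**Assumption 1** (Barrier gap). There are $t_0<T$, a point $\bar x\in X_{t_0}$ and a finite $\Delta$ with
$$\mu+\psi_{t_0}(\bar x)-\inf_{X_T}\psi_T\le\Delta.$$

For example, suppose the slacks of $\bar x$ at $t_0$ are at least $s_0$, and the slacks on $X_T$ are at most $\bar s$. Then we may take $\Delta=f(\bar x)-\inf_{X_T}f+\mu+m\mu\log(\bar s/s_0)$.

We use one of two smoothness assumptions. The first is that of [13].

**Assumption 2.** The functions $f$ and $a_i$ are three times differentiable on $\mathbb R^n$. Along segments in $X_T$, their first derivatives are $L_1$-Lipschitz and their second derivatives are $L_2$-Lipschitz.

**Assumption 3.** For some integer $p\ge1$, the $p$th derivatives of $f$ and each $a_i$ are $L$-Lipschitz on $\mathbb R^n$.

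### 1.2 Related work and motivation

Existing bounds for nonconvex constraints make one of three concessions.

- They weaken the output to a Fritz John or scaled KKT point [6, 13, 15].
- They allow slightly infeasible outputs, together with possibly growing multipliers or an alternative declaration of local infeasibility [1, 12, 13].
- They assume regularity along the iterates [4, 16].

Haeser, Hinder and Ye [11] study conditions under which IPM multipliers remain bounded.

Genericity offers another route. By Sard's theorem, constraint qualifications hold for almost every right-hand side if the data are sufficiently smooth [18]. For semialgebraic data, MFCQ fails for only finitely many shifts [3]. These results give no polynomial bounds, as Example 1 illustrates. Under Assumption 2 they do not even hold qualitatively: Whitney's construction [20] gives a $C^3$ function on $\mathbb R^4$ whose critical values fill an interval. For linear programs, polynomial bounds on conditioning after random perturbation are known [8].

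Our argument is a quantitative, algorithmic counterpart of two classical uses of monotonicity. Clarke [7] shows that global minimizers have multipliers for almost every right-hand side. Struwe's monotonicity trick [19] gives bounded approximate critical points for almost every value of a parameter. Both rely on a globally defined value function, for which we substitute the trajectory of a local method.

Moving a constraint by a fraction of its slack comes from the method of centers [14, 17]. Gradually relaxed constraint levels also appear in Boob, Deng and Lan [4], who bound the multipliers using a constraint qualification.

For quadratic programs, Ye [21] gave a fully polynomial-time approximation scheme for KKT points. Computing exact KKT points is complete for the class CLS = PPAD ∩ PLS [9, 10]. We show that quadratic constraints make even inverse polynomial accuracy CLS-hard.

## 2 Our shifted-barrier IPM

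Fix $\mu,\tau>0$. The algorithm calls a subroutine that either reduces the barrier function or reports that it is nearly stationary.

**Definition 1.** A **$(\theta,\kappa)$-step** is a deterministic rule that maps a level $\ell\le T$ and a point $x\in X_\ell$ to a point $x^+\in X_\ell$, a vector $y^+$ and one of two labels.

- *Descent:* $\psi_\ell(x^+)\le\psi_\ell(x)-\kappa$.
- *Centered:* $\psi_\ell(x^+)\le\psi_\ell(x)+\mu/100$, and
$$
\tfrac12\mu\le y_i^+(a_i(x^+)+\ell)\le\tfrac32\mu\ \ \forall i,\qquad \|\nabla_x\mathcal L(x^+,y^+)\|\le\tau(1+\|y^+\|_1)^\theta. \tag{3}
$$

**Algorithm 1** (Shifted-barrier IPM with target $t\in(t_0,T]$).

```
ℓ ← t0,  x ← x̄
loop
    (x, y, label) ← Step(ℓ, x)
    if label = centered then
        ℓ ← ℓ + (1/3) min_i (a_i(x) + ℓ)
        if ℓ ≥ t then return (x, y)
```

Every iterate is strictly feasible for $(P_t)$.

The algorithm does not need to know $a$ and $t$ separately. Fix a small $s_0>0$ and let $t_0=s_0-\min_ia_i(\bar x)$. Given only $\tilde a=a+t\mathbf 1$, it can compute $t-t_0=\min_i\tilde a_i(\bar x)-s_0$, and can then work with $t-\ell$ throughout. The choice of $s_0$ affects $\Delta$ only logarithmically.

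## 3 Lemmas on the two steps

### 3.1 The trust-region step

The first step is that of [13]. Let
$$
S=\operatorname{diag}(a(x)+\ell\mathbf 1),\qquad y=\mu S^{-1}\mathbf 1,\qquad \eta=\frac1{50}\Big(\frac{\tau^2}{\mu L_1}\Big)^{1/4}.
$$
Let $d$ minimize $\mathcal M(u)=\nabla\psi_\ell(x)^Tu+\frac12u^T\nabla^2\psi_\ell(x)u$ over the ball $\|u\|\le\frac\eta2\sqrt{\mu/(L_1(1+\|y\|_1))}$, with ties broken by a fixed rule. Set
$$
\alpha=\min\Big\{1,\frac{\eta}{\|S^{-1}\nabla a(x)d\|}\Big\},\qquad x^+=x+\alpha d,\qquad y^+=y-\alpha\mu S^{-2}\nabla a(x)d.
$$
The label is *centered* if $\mathcal M(d)\ge-5\mu\eta^3$, and *descent* otherwise.

**Lemma 1.** Suppose Assumption 2 holds, $\tau^2\le\mu L_1$ and $L_2^2\mu\le L_1^3$. Then this rule is a $(1/2,\,2\mu\eta^3)$-step.

*Proof.* Apply the two lemmas in Section 4 of [13] to the constraints $a+\ell\mathbf 1$, with their parameter $\tau_l$ equal to $\tau/\mu$. They state that:

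(i) $x^+\in X_\ell$ and $\psi_\ell(x^+)-\psi_\ell(x)\le\frac73\mu\eta^3+\max\{\mathcal M(d),-\mu\eta^2/3\}$;

(ii) if $\mathcal M(d)\ge-5\mu\eta^3$, then (3) holds with $\theta=1/2$.

We have $\eta\le1/50$. In the descent case the maximum in (i) is therefore at most $-5\mu\eta^3$. In the centered case it is at most zero, and $\frac73\eta^3\le1/100$. ∎

### 3.2 The Taylor step

The second step adapts the regularized models of [2] to the barrier. Let $\mathcal Tg(d)$ be the $p$th order Taylor polynomial of a function $g$ at $x$. Define
$$
\hat f(d)=\mathcal Tf(d)+L\|d\|^{p+1},\qquad \hat s_i(d)=\mathcal Ta_i(d)+\ell-L\|d\|^{p+1},\qquad \hat\psi=\hat f-\mu\sum_i\log\hat s_i.
$$
Choose, by a fixed rule, a stationary point $d$ of $\hat\psi$ with $\hat\psi(d)\le\hat\psi(0)$. One exists because $\hat\psi$ attains its minimum. Set $x^+=x+d$ and $y_i^+=\mu/\hat s_i(d)$, and let
$$
E=L(1+\|y^+\|_1)\|d\|^{p+1},\qquad E_0=\min\Big\{\frac\mu3,\ L^{-1/p}\Big(\frac\tau{p+2}\Big)^{(p+1)/p}\Big\}.
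$$
The label is *centered* if $E\le E_0$, and *descent* otherwise.

**Lemma 2.** Under Assumption 3, this rule is a $(1/(p+1),\,E_0/3)$-step.

*Proof.* Put $e=L\|d\|^{p+1}$. Taylor's theorem gives
$$
f(x^+)\le\hat f(d)-\tfrac12e,\qquad \tfrac12e\le a_i(x^+)+\ell-\hat s_i(d)\le\tfrac32e. \tag{4}
$$
Hence $x^+\in X_\ell$. Since $\hat\psi(d)\le\hat\psi(0)=\psi_\ell(x)$,
$$
\psi_\ell(x)-\psi_\ell(x^+)\ge\frac e2+\mu\sum_i\log\Big(1+\frac{ey_i^+}{2\mu}\Big)\ge\mu\log\Big(1+\frac E{2\mu}\Big).
$$
This is nonnegative, and it is at least $E_0/3$ if $E>E_0$.

Now suppose $E\le E_0$. By (4), $\mu\le y_i^+(a_i(x^+)+\ell)\le\mu+\frac32E\le\frac32\mu$. Stationarity gives $\nabla\hat f(d)=\sum_iy_i^+\nabla\hat s_i(d)$. Each model gradient is within $(p+2)L\|d\|^p$ of the corresponding true gradient at $x^+$. Therefore
$$
\|\nabla_x\mathcal L(x^+,y^+)\|\le(p+2)\big(L(1+\|y^+\|_1)\big)^{\frac1{p+1}}E^{\frac p{p+1}}\le\tau(1+\|y^+\|_1)^{\frac1{p+1}}.\qquad∎
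$$

## 4 Iteration bounds for finding approximate KKT points

**Theorem 1.** Suppose Assumption 1 holds and Algorithm 1 uses a $(\theta,\kappa)$-step. For every $t\in(t_0,T]$, it stops after at most $\Delta/\kappa+6\Delta/\mu$ steps, with a pair $(x(t),y(t))$ satisfying (2). Moreover,
$$
\int_{t_0}^T\|y(t)\|_1\,dt\le3\Delta. \tag{5}
$$

*Proof.* Consider the run with target $T$, and truncate its last increase of $\ell$ at $T$. The quantity $\psi_\ell(x)$ starts at $\psi_{t_0}(\bar x)$. It never falls below $\inf_{X_T}\psi_T$, because $\psi_\ell\ge\psi_T$ on $X_\ell$.

Let $(x^j,y^j)$, for $j=0,1,\dots$, be the centered outputs, and let $t_0<t_1<\cdots$ be their levels. Fix $j$, and put $s_i=a_i(x^j)+t_j$ and $u_i=(t_{j+1}-t_j)/s_i$. Then $0\le u_i\le1/3$. Raising the level from $t_j$ to $t_{j+1}$ reduces the barrier function by
$$
R_j=\mu\sum_i\log(1+u_i)\ \ge\ \frac34\mu\sum_iu_i\ \ge\ \frac12(t_{j+1}-t_j)\|y^j\|_1. \tag{6}
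$$
The first inequality uses $\log(1+u)\ge u/(1+u)$, and the second uses $y^j_i\le3\mu/(2s_i)$.

Unless the increase was truncated, $\max_iu_i=1/3$. In that case $R_j\ge\mu/4$, so the preceding centered step raised the barrier function by at most $\mu/100\le R_j/25$. Every descent step reduces it by at least $\kappa$. The run is therefore finite.

Let $D$ be the number of descent steps and $J$ the index of the last centered step, so that $t_{J+1}=T$. Summing all changes in $\psi_\ell(x)$ gives
$$
\kappa D+\frac{24}{25}\sum_{j=0}^JR_j\le\psi_{t_0}(\bar x)-\inf_{X_T}\psi_T+\frac\mu{100}\le\Delta. \tag{7}
$$
Thus $D\le\Delta/\kappa$ and $J\le\frac{25}6\Delta/\mu$. Since $\Delta\ge\mu$, we get $J+1\le6\Delta/\mu$.

Now take any target $t\in(t_j,t_{j+1}]$. The target is used only in the stopping test. Its run is therefore an initial segment of the run above, and it returns $(x^j,y^j)$. The slacks at level $t$ lie in $[s_i,\frac43s_i]$, so (3) implies (2). Finally, (6) and (7) give
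$$
\int_{t_0}^T\|y(t)\|_1\,dt=\sum_{j=0}^J(t_{j+1}-t_j)\|y^j\|_1\le2\sum_{j=0}^JR_j\le3\Delta.\qquad∎
$$

**Corollary 1.** Let $\epsilon,\gamma>0$, and suppose Assumption 1 holds with $\mu=\epsilon/2$. Set $M=3\Delta/\gamma$ and $\tau=\epsilon(1+M)^{-\theta}$. For every $t\in(t_0,T]$ outside a set of measure at most $\gamma$, Algorithm 1 returns a strictly feasible $\epsilon$-KKT point with $\|y\|_1\le M$. Its cost is as follows.

(a) Under Assumption 2, with $\epsilon\le\min\{L_1/2,\,L_1^3/L_2^2\}$, the number of trust-region subproblems is
$$O\big(\Delta\,(L_1(1+M))^{3/4}\,\epsilon^{-7/4}\big).$$

(b) Under Assumption 3, the number of evaluations of the first $p$ derivatives is
$$O\big(\Delta/\epsilon+\Delta\,(L(1+M))^{1/p}\,\epsilon^{-(p+1)/p}\big).$$

The hidden constants depend only on $p$.

*Proof.* By (5), the set where $\|y(t)\|_1>M$ has measure at most $\gamma$. Outside it, (2) implies (1). The counts follow by substituting Lemmas 1 and 2 into Theorem 1. ∎

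The next corollary dispenses with MFCQ as $\mu\to0$.

**Corollary 2.** Suppose Assumption 2 holds, $\bar x\in X_{t_0}$, and $X_T$ is bounded. Run Algorithm 1 with the trust-region step and $\mu=\mu_k=2^{-k}$, for each large $k$.

(a) Take $\tau=\mu_k$. For almost every $t\in(t_0,T]$, a subsequence of the outputs converges to an exact KKT pair of $(P_t)$.

(b) Take $\tau=\mu_k^{1+b/2}$ with $b>0$. For every $t$ outside a set of Hausdorff dimension at most $1/(1+b)$, and all large $k$, the output is a $2\mu_k$-KKT point. It is found with $O(\mu_k^{-(7+3b)/4})$ subproblems.

In particular, outside a set of Hausdorff dimension zero, the complexity is polynomial in $1/\epsilon$.

*Proof.* By compactness, one $\Delta$ works for all $k$. Write $y_k(t)$ for the multiplier returned by run $k$.

For (a), Fatou's lemma and (5) give $\liminf_k\|y_k(t)\|_1<\infty$ for almost every $t$. Pass to the limit in (2) along a convergent subsequence.

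For (b), the output is a $2\mu_k$-KKT point unless $\|y_k(t)\|_1>\mu_k^{-b}$. In the proof of Theorem 1 there are at most $6\Delta/\mu_k$ intervals, and each has length at most $\mu_k/(2\|y^j\|_\infty)$. The bad set for run $k$ is thus covered by $6\Delta/\mu_k$ intervals of length at most $m\mu_k^{1+b}$. For $\nu>1/(1+b)$, the sum $\sum_k\mu_k^{-1+\nu(1+b)}$ is finite. So the set of targets that are bad for infinitely many $k$ has $\nu$-dimensional Hausdorff measure zero. The count follows from Lemma 1. For the last claim, intersect the exceptional sets over $b=1,2,\dots$. ∎

**Remark 1** (Random right-hand sides). If $t\in(t_0,T]$ has density at most $1/\sigma$, then $\mathbb E\|y\|_1\le3\Delta/\sigma$, and Corollary 1 fails with probability at most $\gamma/\sigma$. Independent $N(0,\sigma^2)$ perturbations of the $m$ right-hand sides reduce to a scalar shift. Condition on the component orthogonal to $\mathbf 1$; the remaining shift has density at most $\sqrt m/\sigma$.

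**Remark 2** (Infeasible starts). Suppose Assumption 2 holds on all of $\mathbb R^n$ and $a$ is bounded above. Apply the trust-region step to $\min\{\ell:a(x)+\ell\mathbf 1\ge0\}$ in the variables $(x,\ell)$, with parameters $\mu_1$ and $\tau_1\le1/4$ as in Lemma 1. Start where the smallest slack is one, and stop at the first centered output $(\bar x,t_0,y)$. This computation does not depend on $t$.

By (3), $\|y\|_1\in[1/2,2]$. So $\lambda=y/\|y\|_1$ satisfies
$$
\|\nabla a(\bar x)^T\lambda\|\le4\tau_1,\qquad -\lambda^T(a(\bar x)+t\mathbf 1)\ge t_0-t-3m\mu_1.
$$
For $t\le t_0-\gamma$ and $\mu_1\le\gamma/(6m)$, this is an approximate Farkas certificate of local infeasibility with violation at least $\gamma/2$. For $t>t_0$, we run Algorithm 1. The exceptional set grows only by an interval of length $\gamma$.

## 5 Lower bounds

### 5.1 Evaluation complexity

Corollary 1(b) is optimal up to a constant depending on $p$, whenever $\gamma\le\Delta$ and $\epsilon\le\min\{L,1/2,\Delta/2\}$. Below, a query returns all derivatives of $f$ and $a$ at one point, and the output counts as a query.

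**Theorem 2.** For each $p\ge1$ there is $c_p>0$ with the following property. Let $L,\Delta,\gamma>0$ and $0<\epsilon\le\min\{1/2,\Delta/2\}$. Consider any randomized algorithm that makes fewer than
$$c_p\,\Delta\,(L\Delta/\gamma)^{1/p}\,\epsilon^{-(p+1)/p}$$
queries. There is an instance with $m=1$, satisfying Assumptions 1 and 3 with $\mu=\epsilon/2$, on which the algorithm fails to find an $\epsilon$-KKT point for a set of $t$ of expected measure greater than $\gamma$.

*Proof.* We use Theorem 2 of Carmon, Duchi, Hinder and Sidford [5]. It states that for every randomized algorithm there is a function $g$, with $g(0)-\inf g\le\Delta'$ and $L'$-Lipschitz $p$th derivatives, on which the algorithm needs $\Omega_p(\Delta'L'^{1/p}\epsilon'^{-(p+1)/p})$ queries to reach $\|\nabla g\|\le\epsilon'$ with probability $1/2$.

Take $M=\Delta/(12\gamma)$, $\Delta'=\Delta/3$, $L'=LM$ and $\epsilon'=2\epsilon$. Normalize $g(0)=0$. For $x=(u,z)$, let
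$$
f(x)=u,\qquad a(x)=(u-g(z))/M,\qquad \bar x=(\mu,0),\qquad t_0=0,\qquad T=4\gamma.
$$
Assumption 3 holds. With $e=u-g(z)+Mt$, we have $\psi_t=g(z)-Mt+e-\mu\log(e/M)$. The part depending on $e$ is smallest at $e=\mu$, its initial value. So the gap in Assumption 1 is at most $\mu+\Delta/3+MT\le\Delta$.

For any $t$, an $\epsilon$-KKT point has $|1-y/M|\le\epsilon$ and $(y/M)\|\nabla g(z)\|\le\epsilon$. Hence $\|\nabla g(z)\|\le2\epsilon$. Drawing $t$ uniformly from $(0,T]$ turns the given algorithm into a randomized algorithm for $g$. For small enough $c_p$ and a suitable $g$, it fails with probability greater than $1/2$. The expected measure of its failure set then exceeds $T/2>\gamma$. ∎

### 5.2 Computational complexity

Oracle lower bounds say nothing about explicit data such as quadratics. The following theorem covers that case. In both parts $t=0$ and the feasible region is compact. Solutions exist because the barrier function has a minimizer.

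**Theorem 3.**

(a) It is CLS-hard to find an $\epsilon$-KKT point when $f$ is linear, the $a_i$ are quadratic, and $1/\epsilon$ is polynomial in the input length. This holds even if all coefficients lie in $[-2,2]$, the feasible region lies in $[-3,3]^n$, and a point with all slacks at least $1/512$ is given.

(b) Fix $\theta\in[0,1/2)$. It is CLS-hard to find a pair satisfying (2) with $\mu=\tau=1$, when $f=0$ and the $a_i$ are quadratic with coefficients in $[-1,1]$. This holds even if $0\in X_0$ and $\psi_0(0)-\inf\psi_0\le m$.

The proof is in Appendix A. Part (a) shows that, unless CLS = FP, Ye's approximation scheme [21] does not extend to quadratic constraints. It also shows that Corollary 1 needs its exceptional set. On the instances of part (b), the method of [13] achieves $\theta=1/2$ with only $O(m)$ trust-region subproblems. Their square root is therefore the exact threshold.

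**Remark 3.** If only evaluations are counted, the threshold is $\theta=1/(p+1)$ instead. Lemma 2 attains it. For the converse, take $f=0$ and $a(x)=w^{p+1}(1-g(x/w))$ with $w$ small. Here $g(0)=0$, $g\ge-1$, and $g$ has $1$-Lipschitz $p$th derivatives. The Lipschitz constant of $a$ and the barrier gap are bounded independently of $w$.

With $\mu=\tau=1$ and $t=0$, condition (2) gives $y\ge1/(4w^{p+1})$, and hence $\|\nabla g(x/w)\|\le8w^{1-\theta(p+1)}$. If $\theta<1/(p+1)$, this tends to zero with $w$. By [5], no bound in terms of $L$ and $\Delta$ is then possible.

## 6 Comparison with existing results

The table shows the dependence on the tolerances for problems with Lipschitz second derivatives. Here $\epsilon_{\rm inf}$ is the tolerance of an infeasibility certificate.

| Method | Iterations | Output | Further condition |
|---|---|---|---|
| Birgin et al. [1] | $\epsilon^{-2}\epsilon_{\rm inf}^{-3/2}$ | $\epsilon$-feasible KKT point or infeasibility certificate | none |
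| Cartis et al. [6] | $\epsilon^{-3/2}$ | scaled KKT point or infeasibility certificate | none |
| Hinder and Ye [13] | $\epsilon^{-7/4}$ | feasible Fritz John point | strictly feasible start |
| Hinder and Ye [13], two-phase | $\epsilon^{-7/4}\epsilon_{\rm inf}^{-3/4}$ | $\epsilon$-feasible KKT point or infeasibility certificate | none |
| Pei et al. [16] | $\epsilon^{-3/2}$ | $\epsilon$-feasible KKT point | uniform rank condition along the iterates |
| Corollary 1(a) | $\gamma^{-3/4}\epsilon^{-7/4}$ | feasible KKT point, $\lVert y\rVert_1=O(1/\gamma)$ | strictly feasible start; $t$ outside a set of measure $\gamma$ |
| Corollary 1(b) | $\gamma^{-1/2}\epsilon^{-3/2}$ | same | same |

The two-phase method of [13] can declare infeasibility even when started from a strictly feasible point. It does so whenever its multipliers are large. Corollary 1 removes that outcome, keeps the iterates feasible, and bounds the multipliers by a quantity that stays bounded as $\epsilon\to0$.

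The results have limits. They cover inequality constraints only, and the starting point must be chosen independently of the shift. The optimal bound in Corollary 1(b) counts evaluations. Its subproblem is convex for $p=1$, but for $p=2$ Theorem 3(b) indicates that it is intractable in general. Finally, we do not determine whether a barrier method that keeps the right-hand side fixed can satisfy a bound like (5).

## A Proof of Theorem 3

### A.1 A quadratic encoding of a box

Fearnley, Goldberg, Hollender and Savani [10] prove that it is CLS-complete to compute a KKT point of a rational quadratic $g(v)=\frac12v^TQv+q^Tv$ over a box. We may take the box to be $[-1,1]^{n_0}$, with $Q$ symmetric and $\sum|Q_{ij}|+\sum|q_i|\le1$.

Call $v$ a **$\xi$-solution** if every coordinate satisfies one of
$$
|v_i|\le1\ \text{ and }\ |\partial_ig(v)|\le\xi,\qquad\text{or}\qquad \big||v_i|-1\big|\le\xi\ \text{ and }\ \operatorname{sign}(v_i)\,\partial_ig(v)\le\xi.
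$$
Once the alternatives and signs are fixed, these are linear inequalities in $(v,\xi)$. The least feasible $\xi\ge0$ is the value of a linear program, so it has polynomial bit length. Hence there is a polynomially bounded integer $B\ge1$ such that any $2^{-B}$-solution yields an exact KKT point by linear programming.

Set $\xi=2^{-B}$ and $K=4B+8$. We encode the box by repeated squaring. Take variables $z_{ij}$ for $1\le i\le n_0$ and $0\le j\le K$, and write $g(z)$ for $g(z_{10},\dots,z_{n_00})$. Define
$$
h_{ij}(z)=z_{i,j+1}-z_{ij}^2\quad(j<K),\qquad \mathcal Z_\beta=\{z:\ \|h(z)\|_\infty\le\beta,\ \ z_{iK}\le1\ \forall i\}.
$$

**Lemma 3.** Let $\beta\le1/16$ and $z\in\mathcal Z_\beta$.

(a) We have $|z_{ij}|\le1+\beta$ for all $j$, and $z_{ij}\ge-\beta$ for $j\ge1$. Hence $|g(z)|\le2$ and $\|\nabla g(z)\|_1\le2$.

(b) Let $\|e\|_\infty\le\bar e$ and $|\omega|\le\bar e$. There is $\zeta$ with $\nabla h(z)\zeta=e$ and $\|\zeta\|_\infty\le(K+1)\bar e$, such that for each $i$ either $z_{iK}\le1/2$ or $\zeta_{iK}=\omega$.

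(c) Suppose $\beta\le2^{-4K}$. Suppose also that there are $\lambda$ and $\nu\ge0$ with $\nu_i(1-z_{iK})\le20$ for all $i$, and
$$
\Big\|\nabla g(z)+\sum_i\nu_i\nabla z_{iK}-\nabla h(z)^T\lambda\Big\|\le2^{-4K}. \tag{8}
$$
Then $(z_{10},\dots,z_{n_00})$ is a $\xi$-solution.

*Proof.* We treat each $i$ separately and drop that index.

(a) The lower bound follows from $z_{j+1}\ge z_j^2-\beta$. The upper bound follows by backward induction, since $z_j^2\le z_{j+1}+\beta\le1+2\beta$.

(b) We must solve $\zeta_{j+1}=2z_j\zeta_j+e_j$. If $|z_j|\le1/2$, the same holds at all later indices. Let $J$ be the first such index and set $\zeta_J=0$. If there is none, set $J=K$ and $\zeta_K=\omega$. Solve forward from $J$, where $|2z_j|\le1$, and backward from $J$, where $|2z_j|>1$. Each step increases $|\zeta_j|$ by at most $\bar e$.

(c) Let $\zeta_0=1$ and $\zeta_{j+1}=2z_j\zeta_j$, with all other blocks zero. Then $\nabla h(z)\zeta=0$ and $\|\zeta\|\le2\cdot3^K$. Taking the inner product of $\zeta$ with the vector in (8) gives
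$$
|\partial_ig+\nu\zeta_K|\le2\cdot2^{-K},\qquad \zeta_K=\prod_{j<K}2z_j. \tag{9}
$$
Note that the bound $|z_j|\le1/8$ also persists to all later indices.

*Case 1: $|z_{K/4}|\le1/8$, or $z_j<0$ for some $1\le j<K$.* In the first situation $|\zeta_K|\le3^{K/4}4^{-3K/4}$, and in the second $|\zeta_K|\le3^K\beta$. In both, $|\zeta_K|\le2^{-K}$ and $z_K\le1/8$, so $\nu\le40$. By (9), $|\partial_ig|\le42\cdot2^{-K}\le\xi$. Since $|z_0|\le1+\xi$, one of the two alternatives holds.

*Case 2: otherwise.* Now $z_0\zeta_K\ge0$, so (9) gives $\operatorname{sign}(z_0)\partial_ig\le\xi$. Suppose $|z_0|<1-\xi$. By induction, $|z_j-z_0^{2^j}|\le\beta(3^j-1)/2$. Therefore
$$|z_{K/4}|\le\exp(-\xi2^{K/4})+2^{-K}=e^{-4}+2^{-K}<1/8,$$
contrary to the case assumption. Hence $\big||z_0|-1\big|\le\xi$. ∎

### A.2 Proof of part (a)

The feasible region will be a horn whose cross-sections are scaled copies of $\mathcal Z_\beta$. The objective forces every $\epsilon$-KKT point into the narrow end, where the encoding is exponentially accurate.

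**The instance.** Choose $k$ with $4K\le2^k<8K$, and let $\alpha=1/(64K^2)$. The variables are $w_0,\dots,w_{k+2}$, a scalar $u$, and $Z=(Z_{ij})$. Write $w=w_k$, $w'=w_{k+1}$, $w''=w_{k+2}$, and $Z_0=(Z_{10},\dots,Z_{n_00})$. Minimize $f=w_0+u$ subject to nonnegativity of
$$
\begin{aligned}
&w_0-\tfrac18,\qquad 2-w_j,\qquad w_{j+1}-\tfrac12w_j^2,\qquad 2w_j^2-w_{j+1},\\
&\tfrac1{512}w''\pm(wZ_{i,j+1}-Z_{ij}^2),\qquad w-Z_{iK},\\
&a_g:=uw'-\alpha\big(\tfrac12Z_0^TQZ_0+w\,q^TZ_0\big),\qquad 2-u,
\end{aligned}
$$
over all valid indices. The number of variables is at most the number $m$ of constraints. Set $\epsilon=1/(256K^2m)$.

The point with all $w_j=1$, $u=1$ and $Z=0$ has slacks at least $1/512$. At any feasible point all $w_j$ are positive. Also $z:=Z/w$ lies in $\mathcal Z_\beta$, where
$$
\beta=\frac{w''}{512w^2}\le\frac{w^2}{64}\le\frac1{16}.
$$
Moreover $a_g=uw'-\alpha w^2g(z)$ and $1/2\le w^2/w'\le2$. Together with Lemma 3(a), this places the feasible region in the stated box.

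Let $(x,y)$ be an $\epsilon$-KKT point, and let $y_g$ be the multiplier of $a_g$. The $u$-component of $\nabla_x\mathcal L$ gives $y_gw'\ge1/2$, so $y_gw^2\ge1/4$. Complementarity then gives $a_g\le2\epsilon w'$, so $u\le2\epsilon+4\alpha\le1$.

**Step 1: $w_0<1/4$.** Suppose not. Apply Lemma 3(b) with $e=2^{k+1}h(z)$, $\bar e=K$ and $\omega=0$. This gives $\zeta$ with $\|\zeta\|_\infty\le2K^2$. Define a direction $V$ by
$$
V_{w_j}=2^jw_j,\qquad V_Z=2^kZ+w\zeta,\qquad V_u=\alpha\frac{w^2}{w'}\nabla g(z)^T\zeta.
$$
Then $|V_u|\le1/8$ and $\|V\|_\infty\le8K^2$. The derivative of $z=Z/w$ along $V$ is $\zeta$. The derivatives of the constraints along $V$ are as follows, where $c$ denotes the constraint's value.

| Constraint | Derivative along $V$ |
|---|---|
| $w_0-\frac18$ | $w_0\le2c$ |
| $2-w_j$ | negative |
| $w_{j+1}-\frac12w_j^2$ and $2w_j^2-w_{j+1}$ | $2^{j+1}c$ |
| $\frac1{512}w''\pm w^2h_{ij}(z)$ | $2^{k+2}c$ |
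| $w(1-z_{iK})$ | $2^kc-w\zeta_{iK}\le(2^k+4K^2)c$ |
| $a_g$ | $2^{k+1}c$ |
| $2-u$ | $-V_u\le c$ |

The fifth row uses that either $\zeta_{iK}=0$ or $w\le2c$. Thus $\nabla a_i^TV\le8K^2a_i$ for every constraint, and
$$
\frac18\le w_0+V_u=\nabla_x\mathcal L^TV+\sum_iy_i\nabla a_i^TV\le8K^2\epsilon(\sqrt m+m)\le\frac1{16}.
$$
This is a contradiction.

**Step 2: decoding.** Since $2w_{j+1}\le(2w_j)^2$, Step 1 gives $w\le2^{-2^k}\le2^{-4K}$. Hence $\beta\le2^{-4K}$. Let $y_{iK}$ be the multiplier of $w-Z_{iK}$. For some $\lambda'$,
$$
\nabla_Z\mathcal L=y_g\alpha w\,\nabla g(z)+\sum_iy_{iK}\nabla z_{iK}-\nabla h(z)^T\lambda'.
$$
Divide by $y_g\alpha w$ and set $\nu_i=y_{iK}/(y_g\alpha w)$. The residual becomes at most $4\epsilon w/\alpha\le w\le2^{-4K}$. Also $\nu_i(1-z_{iK})\le4\epsilon/\alpha\le1$. Lemma 3(c) now gives a $\xi$-solution. ∎

### A.3 Proof of part (b)

**The instance.** Let $\beta=2^{-4K}$, and consider the $m$ functions
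$$
\hat a(z):\qquad \beta\pm h_{ij}(z),\qquad 1-z_{iK},\qquad \hat a_g:=3-g(z).
$$
Choose a power of two $w\le1/2$ such that $\rho:=w^{1-2\theta}\le\beta^2/(60m)$. Since $\theta<1/2$ is fixed, $w$ can be taken to have polynomial bit length.

The constraints are $a(x)=w^2\hat a(x/w)$. They are quadratic with coefficients in $[-1,1]$, and $0$ is strictly feasible. By Lemma 3(a), no constraint exceeds twice its value at $0$ on the feasible region. So $\psi_0(0)-\inf\psi_0\le m$.

Let $(x,y)$ satisfy (2). Put $z=x/w$, $\hat y=w^2y$ and $Y=\|\hat y\|_1$. Then $z\in\mathcal Z_\beta$, $\frac12\le\hat y_i\hat a_i\le2$ for all $i$, and
$$
\|\nabla\hat a(z)^T\hat y\|\le w(1+Y/w^2)^\theta\le\rho(1+Y). \tag{10}
$$

**Bounding the multipliers.** Apply Lemma 3(b) with $e=-h(z)$, $\bar e=\beta$ and $\omega=-\beta$. Then $\|\zeta\|_\infty\le1/4$. We claim that $\nabla\hat a_i^T\zeta\ge\beta-\hat a_i$ for every constraint.

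- For $\beta\pm h_{ij}$, it holds with equality.
- For $1-z_{iK}$, either the derivative equals $\beta$, or the constraint is at least $1/2$ and the derivative is at least $-1/4$.
- For $\hat a_g\ge1$, the derivative is at least $-1/2$.

Multiply by $\hat y_i$, sum, and use (10) with $\|\zeta\|\le m/4$:
$$
\beta Y-2m\le\frac m4\rho(1+Y)\le\frac\beta2(1+Y).
$$
Hence $1+Y\le6m/\beta$, and the left side of (10) is at most $\beta/10$.

**Decoding.** Since $\hat a_g\le5$, its multiplier satisfies $\hat y_g\ge1/10$. Dividing $\nabla\hat a(z)^T\hat y$ by $-\hat y_g$ gives (8), with $\nu_i(1-z_{iK})\le20$. Lemma 3(c) gives a $\xi$-solution. ∎

## References

1. E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos and Ph. L. Toint. Evaluation complexity for nonlinear constrained optimization using unscaled KKT conditions and high-order models. *SIAM J. Optim.* 26, 2016.
2. E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos and Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.* 163, 2017.
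3. J. Bolte, A. Hochart and E. Pauwels. Qualification conditions in semialgebraic programming. *SIAM J. Optim.* 28, 2018.
4. D. Boob, Q. Deng and G. Lan. Level constrained first order methods for function constrained optimization. *Math. Program.* 209, 2025.
5. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
6. C. Cartis, N. Gould and Ph. L. Toint. Strong evaluation complexity bounds for arbitrary-order optimization of nonconvex nonsmooth composite functions. arXiv:2001.10802, 2020.
7. F. H. Clarke. *Optimization and Nonsmooth Analysis*, Chapter 6. Wiley, 1983.
8. J. Dunagan, D. A. Spielman and S.-H. Teng. Smoothed analysis of condition numbers and complexity implications for linear programming. *Math. Program.* 126, 2011.
9. J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *J. ACM* 70, 2023.
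10. J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani. The complexity of computing KKT solutions of quadratic programs. *STOC*, 2024.
11. G. Haeser, O. Hinder and Y. Ye. On the behavior of Lagrange multipliers in convex and nonconvex infeasible interior point methods. *Math. Program.* 186, 2021.
12. C. He, Z. Lu and T. K. Pong. A Newton-CG based augmented Lagrangian method for finding a second-order stationary point of nonconvex equality constrained optimization with complexity guarantees. arXiv:2301.03139, 2023.
13. O. Hinder and Y. Ye. Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints. *Math. Oper. Res.* 49, 2024. arXiv:1807.00404.
14. P. Huard. Resolution of mathematical programming with nonlinear constraints by the method of centres. In *Nonlinear Programming*, North-Holland, 1967.
15. D. Li and J. Milz. A feasible-direction-type method for nonconvex optimization with infeasible starts. arXiv:2610.38842, 2026.
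16. Y. Pei, Y. Lin, S. Fu, Z. Li and D. Zhu. A second-order descent interior-point algorithm for optimization with general inequality constraints. arXiv:2612.44691.
17. J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. *Math. Program.* 40, 1988.
18. J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* 4, 1979.
19. M. Struwe. The existence of surfaces of constant mean curvature with free boundaries. *Acta Math.* 160, 1988.
20. H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.
21. Y. Ye. On the complexity of approximating a KKT point of quadratic programming. *Math. Program.* 80, 1998.
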